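# Optimal distributed signal detection at all error levels, with and without interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the detection of a $d$-dimensional signal in Gaussian noise by $m$ machines that communicate $b$ bits each. The known detection thresholds treat the error probabilities as constants. We determine the threshold, up to universal constants, for all $n,m,d,b$ and all type one and type two error levels in $(0,1/4]$. We do so for private coin, public coin and fully interactive tests. When the type one error is much smaller than the type two error, one round of feedback can lower the squared threshold by a factor of order $d$.

## 1 Introduction

A network that is queried many times must keep its false alarm probability very small, even if an occasional miss is acceptable. It is therefore natural to ask how the cost of limited communication depends on each of the two error levels.

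We consider this question in the distributed normal-means model. Machine $j\in\{1,\dots,m\}$ observes
$$X^{(j)}=\mu+\sqrt{m/n}\,Z^{(j)},\tag{1}$$
with independent $Z^{(j)}\sim N(0,I_d)$. We test $\mu=0$ against $\|\mu\|\ge\rho$.

Szabó, Vuursteen and van Zanten [20] showed that with one bit per machine and a public coin the threshold is $\rho^2\asymp\sqrt{d(m\wedge d)}/n$. Acharya, Canonne and Tyagi [1] studied the case $m=n$. The rates for $b$ bits, with and without a public coin, were found in [21]. Canonne and Nimitt [9] gave tests for unequal machines and limited shared randomness.

All these results are for a fixed risk. For instance, at risk $\alpha$ the constant in the lower bound of [20] stays bounded as $\alpha\to0$, while the constant in the upper bound exceeds $\alpha^{-5/2}$. Prescribed error levels have been studied in the non-distributed Gaussian model [16] and for one-way, two-party correlation testing [19].

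We give the complete dependence on the levels $\alpha,\beta\in(0,1/4]$ of the two errors. Put
$$L_\alpha=\log(1/\alpha),\qquad L_\beta=\log(1/\beta),\qquad L=L_\alpha\vee L_\beta,\qquad \bar b=b\wedge d.$$
We prove that the squared threshold is of order
$$\rho_\star^2=\frac1n\Big(L+\min\big\{\sqrt{mdL},\,\Delta_\star\big\}\Big),\tag{2}$$
where, for private coin, public coin and interactive tests respectively,
$$\Delta_{\rm priv}=\frac d{\bar b}\big(\sqrt{dL}+L\big),\qquad \Delta_{\rm pub}=\frac d{\bar b}\big(\sqrt{\bar bL}+L\big),\qquad \Delta_{\rm int}=\frac d{\bar b}\big(\sqrt{\bar bL}+L_\beta\big).$$

For fixed levels, (2) gives the rates of [20, 21]. For small levels it shows three further effects.

* **The elbow moves.** In the setting of [20], at risk $\alpha$, the threshold is $n\rho^2\asymp L+\sqrt{dL\,(m\wedge dL)}$. The regime change occurs at $m=d\log(1/\alpha)$.
* **The public coin loses its value.** The private and public coin rates agree once $L\ge d$.
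* **Interaction helps, but only if $L_\alpha\gg L_\beta$.** Take $b=1$, $\beta=1/4$ and $m\ge dL$. One-round tests need $n\rho^2\asymp dL$, and interactive tests need $n\rho^2\asymp d\sqrt L+L$. The ratio is of order $\sqrt L\wedge d$. For $L\ge d^2$, interactive one-bit tests attain the non-distributed rate.

By comparison, sequential interaction does not improve fixed-level identity testing of discrete distributions under bit constraints [2]. Feedback also leaves the error exponents for two simple hypotheses unchanged in most of the architectures of [23].

Our tests build on the local norm test of [20] and the sign tests of [1, 21]. We take signs in a Kashin frame, a known device in quantization [17]. The interactive test first estimates the direction of the signal and then projects on it, as is done under local privacy in [5, 8].

Most of the work is in the lower bound. We compare independent inputs with weakly correlated ones, and bound the Kullback–Leibler divergence between the transcripts in both directions. The main tool is a transport argument, which gives a many-party relative of the inequality of Chakrabarti and Regev [10] and is in the spirit of inverse Brascamp–Lieb inequalities [18]. In one regime we use a two-party inequality of Hadar, Liu, Polyanskiy and Shayevitz [14].

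Section 2 defines the classes of tests and Section 3 states the results. Sections 4 and 5 prove the upper bound. Section 6 proves the lemmas behind the lower bound, using the standard facts collected in Section 7.

## 2 Problem setting and notation

We rescale (1) to
$$X_j=\theta+Z^{(j)},\qquad \theta=\sqrt{n/m}\,\mu,\qquad r^2=n\rho^2/m,$$
so that the alternative is $\|\theta\|\ge r$. All parties may use private randomness. We consider three nested classes of tests.

* In $\mathcal T_{\rm priv}$, machine $j$ computes a message $Y_j\in\{0,1\}^b$ from $X_j$.
* In $\mathcal T_{\rm pub}$, it may also use a public coin $U$ that is independent of the data.
* In $\mathcal T_{\rm int}$, a total of $mb$ bits is written on a blackboard, one at a time. The writer is determined by $U$ and the earlier bits. The new bit may depend on these and on the writer's data. The number of rounds is not restricted.

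The central machine computes $T\in\{0,1\}$ from $U$ and the transcript $Y$. We call the test *valid at $\rho$* if
$$P_0(T=1)\le\alpha\qquad\text{and}\qquad\sup_{\|\mu\|\ge\rho}P_\mu(T=0)\le\beta .$$
In all three classes, given $U$,
$$P(Y=y\mid X=x)=\prod_{j=1}^m f_j(y,x_j)\tag{3}$$
for some functions $f_j$ with values in $[0,1]$. In particular, independent inputs remain independent given $Y$.

### 2.1 Notation

The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, are universal. They do not depend on $\alpha$ or $\beta$. We write $D$, $H$ and $I(\cdot\,;\cdot)$ for Kullback–Leibler divergence, entropy and mutual information, in nats. The standard Gaussian measure is $\gamma$, the standard normal distribution function is $\Phi$, and $\preceq$ is the positive semidefinite order. If the inputs have law $Q$, then $Q^Y$ denotes the law of $(Y,U)$.

## 3 Main results

### 3.1 Lower bound for the detection threshold

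**Theorem 1.** *There is a universal $c>0$ such that the following holds for all $n,m,d,b\in\mathbb N$, all $\alpha,\beta\in(0,1/4]$ and $\star\in\{{\rm priv},{\rm pub},{\rm int}\}$. If $\rho^2<c\rho_\star^2$, then no test in $\mathcal T_\star$ is valid at $\rho$.*

The proof uses four lemmas. Let $Q[K,K']$ be the centered Gaussian law of $(X_1,\dots,X_m)$ with $\operatorname{Cov}(X_j)=K$ and $\operatorname{Cov}(X_j,X_l)=K'$ for $j\ne l$. Put $Q_t=Q[I_d,tI_d]$. For $0\le t<1$,
$$Q_t=\int Q_{t,g}\,d\gamma(g),\qquad Q_{t,g}=N\big(\sqrt t\,g,(1-t)I_d\big)^{\otimes m}.$$

The first two lemmas control the type two error.

**Lemma 1.** *For every interactive protocol and every $t\in(-1,1)$ with $1+(m-1)t>0$,*
$$D(Q_0^Y\|Q_t^Y)\le\frac{2(m-1)t^2}{(1-t)(1+(m-1)t)}\,mb .$$

**Lemma 2.** *For every interactive protocol and $0<t<1$,*
$$\int D(Q_0^Y\|Q_{t,g}^Y)\,d\gamma(g)\le\frac t{1-t}\,mb .$$

The third lemma controls the type one error. Its second part separates one-round tests from interactive ones.

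**Lemma 3.** *Let $0<t<1$. Every interactive protocol satisfies $D(Q_t^Y\|Q_0^Y)\le4m^2bt^2$. Every protocol of the class $\mathcal T_{\rm pub}$ also satisfies $D(Q_t^Y\|Q_0^Y)\le mbt$.*

Without a public coin, the signal can be placed in directions that the protocol covers poorly, as in [21]. Call a matrix $\Gamma$ *admissible* if $0\preceq\Gamma\preceq I_d$ and $\operatorname{tr}\Gamma\ge d/2$.

**Lemma 4.** *For every private coin protocol and $0<t\le1/(8\sqrt m)$ there are admissible $\Gamma,\Gamma'$ such that*
$$D\big(Q[I_d+t\Gamma,t\Gamma]^Y\,\big\|\,Q[I_d+t\Gamma,0]^Y\big)+D\big(Q_0^Y\,\big\|\,Q[I_d,t\Gamma']^Y\big)\lesssim t^2\Big(\frac{m^2b^2}d+md\Big).$$

*Proof of Theorem 1.* Suppose an event has probability $p$ under $P$ and probability $q\le p-1/10$ under $P'$. Pinsker's inequality gives $D(P\|P')\ge1/50$, and data processing gives $D(P\|P')\ge\frac1{10}\log(1/q)-\log2$. Hence
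$$D(P\|P')\gtrsim\log(1/q).\tag{4}$$

Take a test that is valid at $\rho$. The divergence between the null and a signal of norm $\rho$ is $n\rho^2/2$ in either direction, so (4) gives $n\rho^2\gtrsim L$.

Assume first that $b\le d$. Set $t=e^{16}r^2/d$, so that $n\rho^2\asymp mdt$. Let $\varepsilon\le1/64$ be a small universal constant. If $t>1/2$, then $n\rho^2\gtrsim md+L\ge\sqrt{mdL}$. If $mdt^2>\varepsilon L$, then again $n\rho^2\gtrsim\sqrt{mdL}$. It remains to prove $mdt\gtrsim\Delta_\star$ when $t\le1/2$ and $mdt^2\le\varepsilon L$.

We need two observations about an admissible $\Gamma$, with eigenvalues $\lambda_i$. First, if $\theta\sim N(0,t\Gamma)$, then Chernoff's bound and concavity of the logarithm give
$$P(\|\theta\|<r)\le e^d\prod_i(1+2e^{16}\lambda_i)^{-1/2}\le e^d(1+2e^{16})^{-d/4}\le e^{-3d}.\tag{5}$$
Second, the likelihood ratio of $N(\theta,I_d\pm t\Gamma)^{\otimes m}$ to $N(\theta,I_d)^{\otimes m}$ has second moment $\prod_i(1-t^2\lambda_i^2)^{-m/2}\le e^{mdt^2}\le e^{L/4}$. By Cauchy–Schwarz, this change of noise raises a probability of at most $e^{-L}$ to at most
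$$e^{-3L/8}<0.6.\tag{6}$$

*The case $L=L_\alpha$.* By (6), the test rejects with probability at most $e^{-3L/8}$ under $Q[I_d+t\Gamma,0]$. By (5), it rejects with probability at least $\frac34(1-e^{-3})>0.7$ under $Q[I_d+t\Gamma,t\Gamma]$. So, for every admissible $\Gamma$,
$$D\big(Q[I_d+t\Gamma,t\Gamma]^Y\,\big\|\,Q[I_d+t\Gamma,0]^Y\big)\gtrsim L.\tag{7}$$
For $\Gamma=I_d$ these two laws are $Q_{t'}$ and $Q_0$ scaled by $\sqrt{1+t}$, where $t'=t/(1+t)$. The scaling can be absorbed into the protocol. Lemma 3 then gives $mdt\gtrsim d\sqrt{L/b}$, and for one-round tests also $mdt\gtrsim dL/b$.

The scaled protocol accepts with probability at least $0.4$ under $Q_0$. It accepts with probability at most $\beta$ under $Q_{t',g}$ whenever $\sqrt t\|g\|\ge r$. By (4), (5) and Lemma 2, $mdt\gtrsim dL_\beta/b$. This settles the interactive and public coin classes.

For private coins there is nothing more to prove if $L>d$, since then $\Delta_{\rm priv}\le2dL/b$. If $L\le d$, then $mt^2\le1/64$. So (7) and Lemma 4 give $L\lesssim t^2m^2b^2/d+\varepsilon L$. For $\varepsilon$ small enough this yields $mdt\gtrsim(d/b)\sqrt{dL}$.

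*The case $L=L_\beta$.* The test accepts with probability at least $3/4$ under $Q_0$. By (6), it accepts with probability at most $\beta^{3/8}$ under $Q_{t,g}$ whenever $\sqrt t\|g\|\ge r$. Lemma 2 gives $mdt\gtrsim dL/b$, which suffices for all three classes if $L>d$.

If $L\le d$, then by (5) and (6) the test accepts under $Q[I_d,t\Gamma]$ with probability at most $\beta^{3/8}+\beta^3\le\beta^{1/3}<0.63$. Hence $D(Q_0^Y\|Q[I_d,t\Gamma]^Y)\gtrsim L$ for every admissible $\Gamma$. Lemma 1 gives $mdt\gtrsim d\sqrt{L/b}$. For private coins, Lemma 4 gives $mdt\gtrsim(d/b)\sqrt{dL}$ as before.

Finally let $b>d$, so that $\Delta_\star\le\sqrt{dL}+L$. By sufficiency, a single machine that observes the average of the $X^{(j)}$ can simulate the test and send its outcome. The case $m=b=1$, proved above, then gives $n\rho^2\gtrsim L+\sqrt{dL}$. ∎

### 3.2 Optimal tests attaining the lower bound

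**Theorem 2.** *There is a universal $C$ such that the following holds for all $n,m,d,b\in\mathbb N$, all $\alpha,\beta\in(0,1/4]$ and $\star\in\{{\rm priv},{\rm pub},{\rm int}\}$. If $\rho^2\ge C\rho_\star^2$, then some test in $\mathcal T_\star$ is valid at $\rho$. The interactive test can be taken deterministic, with at most two stages, and with each machine sending one message of at most $b$ bits.*

We may assume $b\le d$. We use three tests.

**The norm test.** Machine $j$ sends $\mathbb 1\{\|X_j\|^2>z\}$. The test rejects if the fraction of ones exceeds $q$. The values of $z$ and $q$ are given in Section 4.1.

The other two tests share a building block. By Kashin's theorem [15] there is a universal $\kappa>0$ with the following property. Every $k$-dimensional Euclidean space $\mathcal V$ has orthonormal bases $e_1,\dots,e_k$ and $e_{k+1},\dots,e_{2k}$ such that
$$\sum_{i=1}^{2k}|\langle e_i,x\rangle|\ge\kappa\sqrt k\,\|x\|\qquad\text{for all }x\in\mathcal V.\tag{8}$$

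Let $\mathcal V\subset\mathbb R^d$ and $b\le k\le mb/8$. Split each basis into $\lceil k/b\rceil$ blocks of at most $b$ vectors. Give each block to a different machine, which sends the signs of the corresponding $\langle e_i,X_j\rangle$. This uses at most $4k/b$ machines and produces $2k$ independent signs.

Repeat this $N=\lfloor mb/(8k)\rfloor$ times with fresh machines. Let $S\in\mathbb R^{2k}$ be the sum of the sign vectors divided by $\sqrt N$. Forming $S$ uses at most $m/2$ machines.

**The sign test.** For private coins take $\mathcal V=\mathbb R^d$. For public coins take a uniformly random subspace of dimension $k=d\wedge(b\vee\lceil L\rceil)$. Form two copies $S,S'$ from disjoint sets of machines. Reject if $\langle S,S'\rangle>C_1(\sqrt{kL}+L)$, for a suitable universal $C_1$.

**The two-stage test.** Form $S$ with $\mathcal V=\mathbb R^d$. Let $V=\sum_iS_ie_i$ and $w=V/\|V\|$, with $w=e_1$ if $V=0$. Each remaining machine sends $\mathbb 1\{\langle w,X_j\rangle>4\sqrt{L/m}\}$. The test follows the majority of these bits.

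The type one error of the second stage does not depend on $w$. The first stage therefore has to succeed only with probability about $1-\beta$. This is the source of the gain from interaction.

## 4 Proof of Theorem 2

We first fix a small universal $\varepsilon>0$ and then take $C$ large. The norm test handles the case $L+\Delta_\star\ge\varepsilon\sqrt{mdL}$. Otherwise $n\rho_\star^2=L+\Delta_\star$, and we use one of the other two tests.

### 4.1 Case 1: $L+\Delta_\star\ge\varepsilon\sqrt{mdL}$

Here $r^2\ge(C\varepsilon/2)(\sqrt{dL/m}+L/m)$. Let $p_0=P(\chi_d^2\le d-\sqrt d/2)$. This is positive for each $d$ and has a positive limit, so $p_0\ge c_0$ for a universal $c_0>0$.

Suppose $L\le c_0^2m/16$. Take $z=d-\sqrt d/2$ and $q=1-p_0+\sqrt{L/m}$. For $\sigma$ uniform on the unit sphere, $\mathbb Ee^{\langle x,\sigma\rangle}\le e^{\|x\|^2/(2d)}$. Therefore, with $Z\sim\gamma$,
$$P_\theta(\|X_j\|^2\le z)=e^{-\|\theta\|^2/2}\,\mathbb E\big[e^{\langle\theta,Z\rangle}\mathbb 1\{\|Z\|^2\le z\}\big]\le p_0\,e^{-\|\theta\|^2/(4\sqrt d)}.$$
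Under the alternative, the mean of each bit thus exceeds $1-p_0$ by at least $\frac{c_0}2\big(\frac{r^2}{4\sqrt d}\wedge1\big)\ge2\sqrt{L/m}$. By Hoeffding's inequality both errors are at most $e^{-2L}$.

Suppose $L>c_0^2m/16$. Put $x=2L/m+2\asymp L/m$, and take $z=d+2\sqrt{dx}+2x$ and $q=1/2$. By [6, Lemma 8.1],
$$P_0(\|X_j\|^2>z)\le e^{-x},\qquad P_\theta\Big(\|X_j\|^2\le d+\|\theta\|^2-2\sqrt{(d+2\|\theta\|^2)x}\Big)\le e^{-x}.$$
Since $r^2$ is at least a large multiple of $\sqrt{dx}+x$, each bit is wrong with probability at most $e^{-x}$. By Lemma 6, both errors are at most $(4e^{-x})^{m/2}\le e^{-L}$.

### 4.2 Case 2: $L+\Delta_\star<\varepsilon\sqrt{mdL}$, one round

We have $d\sqrt{L/b}+dL/b<\varepsilon\sqrt{mdL}$. This implies $d\vee L\le\varepsilon^2mb$, so the sign test is well defined and $N\asymp mb/k$. In both classes, $\sqrt{kL}+L\lesssim b\Delta_\star/d$.

Condition on $\mathcal V$, and write $S=\sqrt N\eta+W$ and $S'=\sqrt N\eta+W'$ as in Lemma 5. For $\lambda^2\le1/2$,
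$$\mathbb Ee^{\lambda\langle W,W'\rangle}\le\mathbb Ee^{\lambda^2\|W\|^2/2}\le e^{2k\lambda^2}.$$
So, for a universal $C_1$, each of $\pm\langle W,W'\rangle$ exceeds $C_1(\sqrt{kL}+L)$ with probability at most $e^{-3L}$. Under the null $\eta=0$, and this bounds the type one error.

Now let $\|\theta\|\ge r$, and let $\vartheta$ be the projection of $\theta$ on $\mathcal V$. If $k=d$, then $\vartheta=\theta$. If $k<d$, then $k\ge L$, and [11, Lemma 2.2] gives $P(\|\vartheta\|^2\le\delta k\|\theta\|^2/d)\le(e\delta)^{k/2}$ for $\delta<1$. Take $\delta=e^{-7}$. Outside an event of probability $e^{-3L}$, Lemma 5 gives
$$N\|\eta\|^2\gtrsim\min\{bn\rho^2/d,\;mb\}\gtrsim(C\wedge\varepsilon^{-2})(\sqrt{kL}+L).$$
We have
$$\langle S,S'\rangle=N\|\eta\|^2+\sqrt N\langle\eta,W+W'\rangle+\langle W,W'\rangle .$$
The middle term is below $-N\|\eta\|^2/2$ with probability at most $e^{-N\|\eta\|^2/16}\le e^{-3L}$. The type two error is therefore at most $3e^{-3L}\le\beta$.

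### 4.3 Case 3: $L+\Delta_{\rm int}<\varepsilon\sqrt{mdL}$, two stages

The assumption gives $d\le\varepsilon^2mb$ and $L\le\varepsilon^2md$. It then gives $L_\beta\le\varepsilon^2mb$.

Let $\|\theta\|\ge r$ and $R=\|\theta\|\wedge\sqrt d$. Then
$$NR^2\gtrsim\min\{bn\rho^2/d,\;mb\}\ge(C\wedge\varepsilon^{-2})L_\beta .$$
We use the notation of Lemma 5. With probability at least $1-2\beta^3$,
$$\langle W,a\rangle\ge-\sqrt{12L_\beta}\,\|\theta\|\qquad\text{and}\qquad\|W\|^2\le4(d+3L_\beta).$$
On this event,
$$\langle V,\theta\rangle=\langle S,a\rangle\gtrsim\sqrt NR\|\theta\|,\qquad\|V\|\le\sqrt2\|S\|\lesssim\sqrt NR+\sqrt d .$$
Thus $\langle w,\theta\rangle>0$. Since $N\ge1$, also
$$m\langle w,\theta\rangle^2\gtrsim mr^2\min\Big\{1,\frac{Nr^2}d\Big\}\gtrsim\min\Big\{n\rho^2,\frac{b(n\rho^2)^2}{d^2}\Big\}\ge CL .$$
For $C$ large, $\langle w,\theta\rangle\ge8\sqrt{L/m}$.

On this event, and always under the null, the second-stage bits are conditionally independent and each is wrong with probability at most $\Phi(-4\sqrt{L/m})$. There are at least $m/2$ of them. By Lemma 6, the majority is wrong with probability at most $e^{-2L}$. The two errors are thus at most $\alpha^2$ and $\beta^2+2\beta^3\le\beta$. ∎

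## 5 Lemmas for Theorem 2

**Lemma 5.** *Let $\vartheta$ be the projection of $\theta$ on $\mathcal V$. Put $a_i=\langle e_i,\theta\rangle$, $\eta_i=2\Phi(a_i)-1$ and $R=\|\vartheta\|\wedge\sqrt k$. Then $\|\eta\|\asymp R$ and $\langle\eta,a\rangle\gtrsim R\|\vartheta\|$. Moreover, $W=S-\sqrt N\eta$ satisfies*
$$\mathbb Ee^{\langle x,W\rangle}\le e^{\|x\|^2/2}\quad(x\in\mathbb R^{2k}),\qquad\mathbb Ee^{\lambda^2\|W\|^2/2}\le e^{2k\lambda^2}\quad(\lambda^2\le1/2).$$

*Proof.* The first claims are trivial if $\vartheta=0$. Otherwise, by (8), the indices with $|a_i|\ge\kappa\|\vartheta\|/(4\sqrt k)$ contribute at least $\kappa\sqrt k\|\vartheta\|/2$ to $\sum_i|a_i|$. Since $\|a\|^2=2\|\vartheta\|^2$, there are at least $\kappa^2k/8$ such indices.

Each $\eta_i$ has the sign of $a_i$, and $\frac12(|a_i|\wedge1)\le|\eta_i|\le|a_i|\wedge1$. This gives $\langle\eta,a\rangle\gtrsim R\|\vartheta\|$ and $\|\eta\|\le\sqrt2R$. Cauchy–Schwarz then gives $\|\eta\|\gtrsim R$.

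The first moment bound is Hoeffding's lemma. Integrating it over $x\sim N(0,\lambda^2I_{2k})$ gives $\mathbb Ee^{\lambda^2\|W\|^2/2}\le(1-\lambda^2)^{-k}\le e^{2k\lambda^2}$. ∎

**Lemma 6.** *Suppose each of $m'$ independent bits is wrong with probability at most $p\le1/2$. Then the probability that at least half are wrong is at most $(4p(1-p))^{m'/2}$. For $p=\Phi(-x)$ this is at most $e^{-m'x^2/4}$.*

*Proof.* The first claim is Chernoff's bound. For independent standard normal $Z_1,Z_2$,
$$4\Phi(x)\Phi(-x)=1-P(|Z_1|\vee|Z_2|\le x)\le P(Z_1^2+Z_2^2>x^2)=e^{-x^2/2}.\qquad∎$$

## 6 Lemmas for Theorem 1

We condition on $U$ throughout, and use $H(Y)\le mb$. Lemmas 1 and 3 are trivial for $m=1$.

### 6.1 Proof of Lemma 1

Under $Q_0$ and given $Y=y$, the inputs are independent with laws $\nu_j^y\propto f_j(y,\cdot)\gamma$. Since $f_j\le1$,
$$\sum_jD(\nu_j^y\|\gamma)\le-\log Q_0^Y(y).$$
Let $\varphi_j^y$ transport $\gamma$ to $\nu_j^y$ as in Lemma 8(b). Draw $Y\sim Q_0^Y$ and, independently, $\xi\sim Q_t$. Put $\tilde X_j=\varphi_j^Y(\xi_j)$. Then $\tilde X_j\sim\gamma$, and the costs $w_j=\mathbb E\|\tilde X_j-\xi_j\|^2$ satisfy $\sum_jw_j\le2mb$.

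The log-likelihood ratio $\ell=\log(dQ_t/dQ_0)$ has the form
$$\ell(x)=\lambda\sum_{j<l}\langle x_j,x_l\rangle+\lambda'\sum_j\|x_j\|^2+\lambda'',\qquad\lambda=\frac t{(1-t)(1+(m-1)t)}.$$
By data processing, the law of $\tilde X$ given $Y=y$ has divergence at most $D(Q_t\|Q_0)=\mathbb E\ell(\xi)$ from $\bigotimes_j\nu_j^y$. So Lemma 8(a) gives
$$\log\frac{Q_t^Y(y)}{Q_0^Y(y)}=\log\int e^\ell\,d\bigotimes_j\nu_j^y\ge\mathbb E[\ell(\tilde X)\mid Y=y]-\mathbb E\ell(\xi).$$
When we average over $y$, the terms $\|x_j\|^2$ cancel. We obtain
$$D(Q_0^Y\|Q_t^Y)\le\lambda\sum_{j<l}\big(td-\mathbb E\langle\tilde X_j,\tilde X_l\rangle\big).\tag{9}$$

Write $\tilde X_j=\xi_j+a_j+R_j$, where $a_j$ is the mean of $\nu_j^Y$. Given $Y$, the term $R_j$ is a centered function of $\xi_j$. For $j\ne l$ we have three facts.

* By conditional independence, $\mathbb E\langle a_j,a_l\rangle=\mathbb E_{Q_0}\langle X_j,X_l\rangle=0$.
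* Expanding $\mathbb E\|\tilde X_j\|^2=d$ gives $\mathbb E\langle\xi_j,R_j\rangle=-w_j/2$. Hence $\mathbb E\langle\xi_l,R_j\rangle=-tw_j/2$.
* By Lemma 8(c), $|\mathbb E\langle R_j,R_l\rangle|\le|t|(w_j+w_l)/2$.

Together they give $|td-\mathbb E\langle\tilde X_j,\tilde X_l\rangle|\le|t|(w_j+w_l)$. Since $\lambda$ has the sign of $t$, the right side of (9) is at most $\lambda t(m-1)\sum_jw_j\le2\lambda t(m-1)mb$. ∎

### 6.2 Proof of Lemma 2

We use reverse hypercontractivity, as [19] does for two parties. Let
$$p_j(y|g)=\int f_j\big(y,\sqrt t\,g+\sqrt{1-t}\,z\big)\,d\gamma(z),\qquad p(y|g)=\prod_jp_j(y|g)=Q^Y_{t,g}(y).$$
By Lemma 8(e) and $f_j^{1-t}\ge f_j$,
$$\int\log p(y|g)\,d\gamma(g)\ge\frac1{1-t}\sum_j\log\int f_j(y,\cdot)\,d\gamma=\frac{\log Q_0^Y(y)}{1-t}.$$
Averaging over $y\sim Q_0^Y$ bounds the integral in the lemma by $tH(Y)/(1-t)$. ∎

### 6.3 Proof of Lemma 3

Realize $Q_t$ as $X_j=\sqrt t\,G+\sqrt{1-t}\,W_j$, with $G\sim\gamma$ independent of $W\sim Q_0$. We first bound $I(G;Y)$ through the Fisher information, following [3, 4].

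Put $v_j=\mathbb E[W_j\mid Y,G]$. By (3), $\mathbb E\langle v_j,v_l\rangle=\mathbb E\langle W_j,W_l\rangle=0$ for $j\ne l$. Apply Lemma 8(d) to each $p(y|\cdot)$, and then Lemma 8(b). This gives
$$I(G;Y)\le\frac t{2(1-t)}\mathbb E\Big\|\sum_jv_j\Big\|^2\le\frac t{1-t}\sum_jI(X_j;Y\mid G)\le\frac t{1-t}I(X;Y\mid G).$$
Since $I(G;Y)+I(X;Y\mid G)\le H(Y)$, it follows that
$$I(G;Y)\le tH(Y).\tag{10}$$

*One-round protocols.* By convexity, and by (10) applied to each machine separately,
$$D(Q_t^Y\|Q_0^Y)\le\mathbb E\,D(Q_{t,G}^Y\|Q_0^Y)=\sum_jI(G;Y_j)\le mbt .$$

*Interactive protocols with $mt\le1/2$.* If we draw $W$ from $Q_{-s}$ with $s=t/(1-t)$, then $X$ has law $Q_0$. Given $G$, the transcript comes from a protocol with inputs $W_j$. By convexity and Lemma 1 at correlation $-s$,
$$D(Q_t^Y\|Q_0^Y)\le\frac{2(m-1)t^2}{1-mt}\,mb\le4m^2bt^2.$$

*Interactive protocols with $mt>1/2$.* Fix $j$. Let one party hold $X_j$. Let the other hold $G$ and simulate the remaining machines with private randomness. Their inputs have correlation $\sqrt t$, so Lemma 8(f) gives
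$$\mathbb E\log\frac{p_j(Y|G)}{\int f_j(Y,\cdot)\,d\gamma}\le t\big(I(G;Y)+I(X_j;Y\mid G)\big).$$
The left sides sum to $I(G;Y)+D(Q_t^Y\|Q_0^Y)$. By (10),
$$D(Q_t^Y\|Q_0^Y)\le(mt^2+t)\,mb\le3m^2bt^2.\qquad∎$$

### 6.4 A bound on the dependence between messages

Fix a private coin protocol. Let $M_j(x)$ be the Fisher information matrix of $Y_j$ when its input has law $N(x,I_d/2)$. By Lemma 9(a),
$$0\preceq M_j\preceq2I_d,\qquad\operatorname{tr}M_j\le4b,\qquad\operatorname{tr}M_j^2\le8b .\tag{11}$$

**Lemma 7.** *Give some of the machines the inputs $X_j=\omega_j+\chi_j+Z_j$. Here $\omega=(\omega_j)$, $\chi=(\chi_j)$ and the $Z_j\sim N(0,I_d/2)$ are independent centered Gaussian vectors, and $\operatorname{Cov}(\omega_j+\chi_j)\succeq I_d/2$. Let $0\preceq\Gamma\preceq I_d$ and $0<h\le1/2$. Assume that $(\operatorname{Cov}(\omega_j,\omega_l),\operatorname{Cov}(\chi_j,\chi_l))$ equals $(0,h\Gamma)$ for all $j\ne l$, or equals $(h\Gamma,-h\Gamma)$ for all $j\ne l$. Put $\bar M_j=\mathbb EM_j(\omega_j+\chi_j)$ and $\bar M=\sum_j\bar M_j$. Then the messages $Y=(Y_j)$ of these machines satisfy*
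$$\sum_jH(Y_j\mid\omega)-H(Y\mid\omega)\le\frac{h^2}2\operatorname{tr}(\Gamma\bar M\Gamma\bar M)+16m^2h^3b .$$

*Proof.* Let $K=\operatorname{Cov}(\chi)$. Put $\omega(v)=\omega+K^{1/2}B(v)$ for a standard Brownian motion $B$, and identify $\omega(1)$ with $\omega+\chi$. Given $\omega(v)$, let $u$ be the score of $Y$ with respect to $\omega(v)$. Let $u_j$ be the score of $Y_j$ with respect to $\omega_j(v)$, and let $\hat u_j$ be $u_j$ placed in the $j$-th block.

The score of a marginal is the conditional mean of the joint score, so $\mathbb E[u\mid Y_j,\omega(v)]=\hat u_j$. Expanding $\mathbb E\|K^{1/2}(u-\sum_j\hat u_j)\|^2\ge0$ gives
$$\sum_j\mathbb E\,\hat u_j^\top K\hat u_j-\mathbb E\,u^\top Ku\le\sum_{j\ne l}\mathbb E\,\hat u_j^\top K\hat u_l .$$
The messages are independent given $\omega(1)$. By Lemma 9(c), the quantity to be bounded is therefore at most
$$\frac h2\int_0^1\sum_{j\ne l}\big|\mathbb E\,u_j^\top\Gamma u_l\big|\,dv.\tag{12}$$

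Condition on $\omega(v)$ and put $J_j=\mathbb E[u_ju_j^\top\mid\omega(v)]$. By Lemma 9(b),
$$J_j\preceq A_j:=\mathbb E[M_j(\omega_j(1))\mid\omega_j(v)].$$
By Lemma 9(a), $\mathbb E[u_j\mid X_j,\omega(v)]$ is a centered function of $X_j$ with linear part $J_j(X_j-\omega_j(v))$. The pair $X_j,X_l$ has conditional cross-covariance $\pm(1-v)h\Gamma$, and its canonical correlations are at most $2h$. Hence Lemma 8(c) and (11) give
$$\big|\mathbb E\,u_j^\top\Gamma u_l\big|\le h\,\mathbb E\operatorname{tr}(\Gamma A_j\Gamma A_l)+16h^2b .$$

The expectation on the right equals $\mathbb E\operatorname{tr}(\Gamma M_j(x)\Gamma M_l(x'))$, where $x,x'$ are copies of $\omega_j(1),\omega_l(1)$ that are independent given $\omega(v)$. Their cross-covariance is $vh\Gamma$ or $(1-v)h\Gamma$, so their canonical correlations are again at most $2h$. Apply Lemma 8(c) to the centered matrices $\Gamma^{1/2}(M_j-\bar M_j)\Gamma^{1/2}$. By (11), the expectation is at most $\operatorname{tr}(\Gamma\bar M_j\Gamma\bar M_l)+16hb$. Inserting this in (12) proves the lemma. ∎

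### 6.5 Proof of Lemma 4

Since $2m^{3/2}b\le m^2b^2/d+md$, it suffices to bound each divergence by a multiple of
$$\mathcal E=t^2\big(m^2b^2/d+m^{3/2}b\big).$$

**The first divergence.** For $0\preceq\Gamma\preceq I_d$, let $\bar M(\Gamma)=\sum_j\mathbb EM_j(x)$ with $x\sim N(0,I_d/2+t\Gamma)$. This is continuous in $\Gamma$, because the $M_j$ are bounded. By Brouwer's theorem there is a $\Gamma$ with
$$\Gamma=\Big(I_d+\frac d{4mb}\bar M(\Gamma)\Big)^{-1}.$$
By (11) and Jensen's inequality, $\operatorname{tr}\Gamma\ge d/2$. The eigenvalues of $\Gamma\bar M(\Gamma)$ lie in $[0,4mb/d]$. Lemma 7 with $\omega=0$ and $h=t$ bounds the divergence by $8t^2m^2b^2/d+16m^2t^3b\lesssim\mathcal E$.

**The second divergence.** Let $\bar M=\bar M(0)$. Let $\Gamma'=\Pi$ be the projection on the span $\mathcal V$ of the eigenvectors of $\bar M$ with eigenvalue at most $8mb/d$. By (11), $k=\dim\mathcal V\ge d/2$. Below, $\gamma$ is the standard Gaussian measure on $\mathcal V$, and expectations refer to independent inputs.

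*Step 1: revealing part of the noise.* We first reveal enough noise to make the posteriors close to shifted Gaussians. This is a form of the pinning argument; see [12].

Write $\Pi X_j=B_j(1)$ for independent standard Brownian motions $B_j$ in $\mathcal V$. For $s\le1/2$ put
$$u_j(s)=\frac{\mathbb E[B_j(1)-B_j(s)\mid Y_j,B_j(s)]}{1-s},\qquad\psi_j(s)=\mathbb E\|u_j(s)\|^2.$$
By Lemma 9, $\psi_j$ is nondecreasing and at most $4b$. The same lemma gives $\sum_j\mathbb E\,u_j(s)u_j(s)^\top\preceq\Pi\bar M\Pi$ and, for $s+x\le1/2$,
$$I\big(B_j(s+x)-B_j(s);\,Y_j,B_j(s)\big)=\frac12\int_s^{s+x}\psi_j(v)\,dv.\tag{13}$$
Define
$$\delta_s(x)=\frac12\sum_j\int_s^{s+x}\big(\psi_j(v)-\psi_j(s)\big)\,dv .$$
For $x\le1/4$ we have $\int_0^{1/4}(\psi_j(s+x)-\psi_j(s))\,ds\le4bx$. So the average of $\delta_s(x)$ over $s\in[0,1/4]$ is at most $8mbx^2$.

Set
$$\tau=\frac1{2\sqrt m},\qquad\eta=\frac t\tau\le\frac14,\qquad\epsilon^2=\frac{\tau^2}{1-\tau}\le\frac1{2m},\qquad h=\eta\epsilon^2\le\frac t{\sqrt m}.$$
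We can fix $s\le1/4$ such that
$$\delta_s(\eta)\le16mb\eta^2\qquad\text{and}\qquad\delta_s(h)\le16mbh^2.$$

Put $\tilde Y_j=(Y_j,B_j(s))$ and $\zeta_j=(B_j(s+\eta)-B_j(s))/\sqrt\eta$. Let $\nu_j$ be the law of $\zeta_j$ given $\tilde Y_j$. Its mean is $a_j=\sqrt\eta\,u_j(s)$. Let $x\mapsto x+a_j+R_j(x)$ transport $\gamma$ to $\nu_j$. Put $\sigma_j=\mathbb E\|a_j\|^2$ and $r_j=\mathbb E\int\|R_j\|^2d\gamma$. By Lemma 8(b) and (13),
$$\sigma_j+r_j\le4b\eta,\qquad\sum_jr_j\le2\delta_s(\eta)\le32mb\eta^2,\qquad\sum_j\mathbb E\,a_ja_j^\top\preceq\frac{8mb\eta}d\,\Pi.\tag{14}$$

*Step 2: a variational bound.* Giving the $\zeta_j$ pairwise correlation $\tau$ turns $Q_0$ into $Q[I_d,t\Pi]$. The resulting likelihood ratio of $\tilde Y=(\tilde Y_j)$ is
$$\mathcal L=\int\prod_j\Big(\int e^{\Lambda(g,x)}d\nu_j(x)\Big)d\gamma(g),$$
where
$$\Lambda(g,x)=\frac{2\sqrt\tau\langle g,x\rangle-\tau\|g\|^2-\tau\|x\|^2}{2(1-\tau)}-\frac k2\log(1-\tau).$$
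By data processing it suffices to show $-\mathbb E\log\mathcal L\lesssim\mathcal E$.

Take $\xi,\xi'\sim\gamma$, independent of each other and of everything else. Define
$$g=\xi+\sqrt\tau\sum_la_l,\qquad N_j=\epsilon\sum_{l\ne j}\zeta_l+\sqrt{1-(m-1)\epsilon^2}\,\xi',$$
$$\xi_j=\sqrt\tau\,\xi+\sqrt{1-\tau}\,N_j,\qquad x_j=\xi_j+a_j+R_j(\xi_j).$$
Then $\xi_j\sim\gamma$ is independent of $\tilde Y_j$, so $x_j\sim\gamma$. For $l\ne j$, the vectors $\xi_j$ and $\zeta_l$ have correlation $\tau$.

We apply Lemma 8(a) twice. For the outer integral we use the law of $g$ given $\tilde Y$. For the $j$-th inner integral we use the law of $x_j$ given $(\xi,\tilde Y)$. By data processing, the expected divergence of the latter from $\nu_j$ is at most
$$I(\xi_j;\xi,\tilde Y)=-\tfrac k2\log(1-\tau)+I(N_j;\tilde Y_{-j}),$$
where the subscript $-j$ omits machine $j$. The $a_l$ are independent and centered, so
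$$\mathbb E\log\mathcal L\ge\sum_j\Big(\mathbb E\Lambda(g,x_j)-\frac\tau2\sigma_j+\frac k2\log(1-\tau)-I(N_j;\tilde Y_{-j})\Big).$$

Put $\sigma_{-j}=\sum_{l\ne j}\sigma_l$ and $c_j=\sum_{l\ne j}\mathbb E\langle a_l,R_j(\xi_j)\rangle$. From $\mathbb E\|x_j\|^2=k$ we get $\mathbb E\langle\xi_j,R_j(\xi_j)\rangle=-(\sigma_j+r_j)/2$. Therefore
$$\mathbb E\langle g,x_j\rangle=\sqrt\tau\Big(k+\tau\sigma_{-j}+\frac{\sigma_j-r_j}2+c_j\Big),\qquad\mathbb E\|g\|^2=k+\tau(\sigma_j+\sigma_{-j}).$$
On substitution, the terms in $k$ and in $\sigma_j$ cancel. We are left with
$$-\mathbb E\log\mathcal L\le\sum_j\Big[\frac\tau{1-\tau}\Big(\frac{r_j}2-c_j\Big)+q_j\Big],\qquad q_j=I(N_j;\tilde Y_{-j})-\frac{\epsilon^2}2\sigma_{-j}.\tag{15}$$
By (14), the terms $r_j$ contribute at most $32\tau mb\eta^2=64t^2m^{3/2}b\lesssim\mathcal E$.

*Step 3: the terms $c_j$.* Let $F_l(\zeta_l)=\mathbb E[a_l\mid\zeta_l]$, and let $\bar R_j$ be the average of the function $R_j$ over $\tilde Y_j$. Then
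$$c_j=\sum_{l\ne j}\mathbb E\langle F_l(\zeta_l),\bar R_j(\xi_j)\rangle .$$
Given $B_l(s)$, the vector $a_l$ is a centered, randomized function of $B_l(1)-B_l(s)$. That increment has squared correlation $\eta/(1-s)\le2\eta$ with $\zeta_l$. So Lemma 8(c) gives $\mathbb E\|F_l\|^2\le2\eta\sigma_l\le8b\eta^2$.

The linear part of $F_l$ has the symmetric matrix $\mathbb E\,a_l\zeta_l^\top=\mathbb E\,a_la_l^\top$. Let $C_j$ be the matrix of the linear part of $\bar R_j$. Since $x_j$ and $\xi_j$ have the same covariance,
$$-(C_j+C_j^\top)=\mathbb E\,(x_j-\xi_j)(x_j-\xi_j)^\top.$$
This matrix is positive semidefinite with trace $\sigma_j+r_j$. By Lemma 8(c) and (14),
$$-c_j\le\frac\tau2\cdot\frac{8mb\eta}d\cdot4b\eta+\tau^2m\sqrt{8b\eta^2r_j}.$$
Summing over $j$, with Cauchy–Schwarz and $\tau\eta=t$, gives
$$-\frac\tau{1-\tau}\sum_jc_j\le32t^2m^2b^2/d+32\tau t^2m^2b\lesssim\mathcal E .$$

*Step 4: the terms $q_j$.* Fix $j$, and put $\omega_l=B_l(s)+\sqrt h\,N_j$ for $l\ne j$. The residuals $X_l-\omega_l$ are independent of $N_j$ and of all $B_{l'}(s)$. Hence
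$$I(N_j;\tilde Y_{-j})=\sum_{l\ne j}I(N_j;\tilde Y_l)+\Big[\sum_{l\ne j}H(Y_l\mid\omega)-H(Y_{-j}\mid\omega)\Big].$$

The pair $(\sqrt h\,N_j,\tilde Y_l)$ has the same law as $(B_l(s+h)-B_l(s),\tilde Y_l)$. Also $\epsilon^2\sigma_l=h\psi_l(s)$. By (13), the first sum is at most $\epsilon^2\sigma_{-j}/2+\delta_s(h)$.

The $\omega_l$ have cross-covariance $h\Pi$, and the residuals have cross-covariance $-h\Pi$. Since $s+\eta\le1/2$, each residual contains an independent $N(0,I_d/2)$ summand. So Lemma 7 with $\Gamma=\Pi$ bounds the bracket, and
$$q_j\lesssim mbh^2+m^2h^2\big(b^2/d+hb\big).$$
As $h\le t/\sqrt m$, we get $\sum_jq_j\lesssim\mathcal E$. This bounds the last term in (15). ∎

## 7 Additional technical lemmas

The first lemma lists the known inequalities used above.

**Lemma 8.**

(a) *(Gibbs variational principle.) For probability measures $\nu,\nu'$ and $\nu'$-integrable $F$, we have $\log\int e^Fd\nu\ge\int F\,d\nu'-D(\nu'\|\nu)$.*

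(b) *(Talagrand [22].) Let $\nu$ have mean $a$ and $D(\nu\|\gamma)<\infty$. There is a map $x\mapsto x+a+R(x)$ that transports $\gamma$ to $\nu$ and satisfies*
$$\|a\|^2+\int\|R\|^2d\gamma\le2D(\nu\|\gamma).$$
*One may take the increasing triangular map, which depends measurably on $\nu$.*

(c) *(Mehler's expansion.) Let $X,X'$ be jointly Gaussian with canonical correlations at most $\varrho$. Let $F(X)$ and $F'(X')$ be centered, square integrable vectors. Let $F_1,F_1'$ be their linear parts, that is, their projections on the first Hermite degree. Then $\|\mathbb E[F\mid X']\|_{L^2}\le\varrho\|F\|_{L^2}$, and*
$$\big|\mathbb E\langle F,F'\rangle-\mathbb E\langle F_1,F_1'\rangle\big|\le\varrho^2\|F\|_{L^2}\|F'\|_{L^2}.$$

(d) *(Gross [13].) For smooth $p>0$,*
$$\int p\log\frac p{\int p\,d\gamma}\,d\gamma\le\frac12\int\frac{\|\nabla p\|^2}p\,d\gamma .$$

(e) *(Borell [7].) For bounded $f\ge0$ and $0<t<1$,*
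$$\int\log\Big(\int f\big(\sqrt t\,g+\sqrt{1-t}\,z\big)\,d\gamma(z)\Big)d\gamma(g)\ge\frac1{1-t}\log\int f^{1-t}d\gamma .$$

(f) *(Hadar, Liu, Polyanskiy and Shayevitz [14, Theorems 4 and 5].) Two parties hold standard Gaussian vectors $G$ and $X$ with $\operatorname{Cov}(G,X)=\varrho I_d$. They run an interactive protocol with private randomness and transcript $Y$. Let $P_\varrho$ be the joint law. Then*
$$D\big(P_\varrho^{G,Y}\,\|\,P_0^{G,Y}\big)\le\varrho^2I(G,X;Y),$$
*where the mutual information is computed under $P_\varrho$.*

**Lemma 9.** *Let $Y$ take finitely many values and be generated from $x+N$, where $N\sim N(0,\Sigma)$ and $\Sigma$ is nonsingular. Let $u=\nabla_x\log p(Y|x)$ and $J(x)=\mathbb E\,uu^\top$.*

(a) *We have $u=\Sigma^{-1}\mathbb E[N\mid Y]$. If $\Sigma=I_d/2$ and $Y\in\{0,1\}^b$, then $J\preceq2I_d$ and $\operatorname{tr}J\le4b$.*

(b) *Let $N=N'+N''$ with independent centered Gaussian summands, and let $N''$ be nonsingular. If $J''$ is the Fisher information for the noise $N''$, then $J(x)\preceq\mathbb EJ''(x+N')$.*

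(c) *Let $\omega(v)=\omega(0)+K^{1/2}B(v)$, where $\omega(0)$, the standard Brownian motion $B$ and $N$ are independent. Let $Y$ be generated from $\omega(1)+N$, and let $u(v)$ be its score given $\omega(v)$. Then*
$$H(Y\mid\omega(0))-H(Y\mid\omega(1))=\frac12\int_0^1\mathbb E\,u(v)^\top Ku(v)\,dv .$$

*Proof.* (a) Differentiating the Gaussian density gives the formula for $u$. For $\Sigma=I_d/2$ it reads $u=\sqrt2\,\mathbb E[\xi\mid Y]$, with $\xi=\sqrt2N\sim\gamma$. So $J\preceq2I_d$, and Lemma 8(b) gives $\operatorname{tr}J\le4I(\xi;Y)\le4b$. Bounds of this type are due to [4].

(b) The score $u$ is the conditional mean, given $Y$, of the score for the noise $N''$ at $x+N'$. The claim follows from Jensen's inequality.

(c) For each $y$ of positive probability, $p_v=P(Y=y\mid\omega(v))$ is a martingale. It is a smooth positive function of $(v,\omega(v))$, and $\|\nabla p_v\|^2/p_v$ is bounded by the formula in (a). Apply Itô's formula to $p_v\log p_v$, take expectations and sum over $y$. ∎
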